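\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Clustered Linear Contextual Bandits with Knapsacks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

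\begin{abstract}
We revisit contextual bandits whose arms fall into unknown clusters, each with
its own linear model of reward and resource consumption. The main theorem of
Deng, Mamakos and Song bounds the regret attainable by playing only a random
subset of the arms and clustering it once. We give a short, elementary proof of
their bound, for its whole range of exponents and budgets. Their printed
algorithm does not satisfy the bound, as we show by example, so the proof is for
a repaired and simpler algorithm with the same restrictions. Resources are
priced by unnormalized multiplicative weights, and one telescoping identity
controls both the reward and the consumption. The proof needs no estimate of the
optimal value, no duality theorem, no stopping-time analysis and no result from
econometrics.
\end{abstract}

\section{Introduction}

An advertiser who repeatedly selects an audience has to learn which audiences
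respond, and has to pay for this information out of a limited budget. Bandits
with knapsacks \cite{BKS18} and their linear contextual version \cite{AD16}
model such problems. Different audiences seldom obey one common model, but they
often fall into a few types. This led Deng, Mamakos and Song \cite{DMS23} to
consider $K$ arms divided into $C$ unknown clusters, with one linear model per
cluster.

Their algorithm fixes $\delta\in(0,\frac12)$, draws
$N=\Theta(p_{\min}^{-1}(T^\delta+\log C))$ arms at random, clusters them once,
and never plays the others. Here $T$ is the horizon and $p_{\min}$ is the
fraction of the arms in the smallest cluster. Their main theorem
\cite[Theorem~5.2]{DMS23} states that if the budget $B$ satisfies
$B':=B-N^2>0$, then with high probability
\begin{equation}\label{eq:target}
\regret(T)\le O\Big(R(T)\Big(1+\frac{N\,\OPT}{KB'}\Big)
+\OPT\Big(1-\frac NK\Big)\Big),
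\end{equation}
where $R(T):=Cp_{\min}^{-1}m^{3/2}T^{1-\delta}\sqrt{\log T}$, the contexts have
dimension $m$, and $\OPT$ is the value of the best static policy. The argument
given there uses a coupon-collector estimate, the asymptotic theory of the
classifier-Lasso \cite{SSP16}, confidence ellipsoids with measurement error, an
empirical program that estimates $\OPT$, and the stopping-time analysis of
mirror descent from \cite{AD16}. This raises a question:
\begin{center}
{\it Can the guarantee \eqref{eq:target} be obtained by elementary means?}
\end{center}
We show that it can, and that each of these five ingredients can be dropped.

The main simplification concerns the knapsacks. We keep a price for each
resource and choose the action with the best optimistic reward net of cost. Each
price is then multiplied by a factor that is affine in the optimistic
consumption. Prices are never normalized or projected, so their sum changes by
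exactly a fixed multiple of the priced overspending. The sum stays positive, and
this gives the reward bound. It grows at most linearly, because an action that
costs more than $1$ loses to doing nothing, and taking logarithms gives the
budget bound. The scale $\OPT/B$ of the prices never has to be known.

Clustering is also simple. For each sampled arm we average the products of
context and outcome, and we group the arms whose averages are close. With high
probability no arm is grouped with a different model, so no clustering error
enters the rest of the proof.

What we prove is that \eqref{eq:target} is achieved, for all
$\delta\in(0,\frac12)$ and all admissible budgets, by an algorithm that plays
only a random subset of the same size and clusters it once. It is not the
printed Algorithm~1 of \cite{DMS23}. That change is unavoidable, since the
printed algorithm has linear regret on an instance where \eqref{eq:target} is
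sublinear (Claim~\ref{claim:printed}).

\subsection{Related Work}

We know of no proof of \eqref{eq:target} besides the argument in \cite{DMS23},
from which we keep the plan of sampling, clustering once, and then acting
optimistically. For a single cluster, \cite{AD16} combines the ellipsoids of
\cite{AYPS11} with mirror descent. Its estimate of $\OPT$ needs $B>mT^{3/4}$,
which excludes budgets covered by \eqref{eq:target}. Budgets close to $\sqrt T$
are handled in \cite{CGLS23} and \cite{GL25}. Our second phase is closest to
\cite{CGLS23}, which also reserves a budget margin and feeds clipped optimistic
costs to the prices. That work allows signed costs. It uses projected gradient
steps, strong duality, Bernstein's inequality and an adaptively tuned step size.

The ideas behind our prices have several sources. Exponential prices go back at
least to \cite{AAP93}. The affine multiplicative update, and its analysis
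through $\log(1+u)\ge u-u^2$, are those of the Prod algorithm \cite{CBMS07}.
Multiplicative dual updates for online allocation, and the use of a void action
to bound the dual variables, appear in \cite{BLM23}. The observation that a
crude bound on an exponential potential suffices to control a constraint is
used in \cite{SV24}. It is applied to contextual bandits in \cite{SS26}, where
the guarantees hold in expectation and the budget may be exceeded. Our
contribution is to combine these ideas into a short high-probability argument
for hard budgets.

Clustering by the components of a threshold graph is standard \cite{GLZ14}, and
it is preceded by a phase of uniform exploration in \cite{LLDL25}. Averaged
products of covariates and responses are used to cluster regression tasks in
\cite{KSS20}.

\subsection{Organization}

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:prelim} states the
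lemmas on regression, prices and clustering, and Section~\ref{sec:optimism}
builds the optimistic estimates. Section~\ref{sec:algorithm} contains the
algorithm and its regret bound, and Section~\ref{sec:discussion} records two
variants. The appendix contains all proofs.

\section{Problem Definition and Notation}\label{sec:problem}

We write $[n]=\{1,\dots,n\}$ and
$\|\bm x\|_{\bm M}=\sqrt{\bm x^\top\bm M\bm x}$. The largest absolute entry of a
matrix is $\|\cdot\|_{\max}$, and $\bm 1$ is the all-ones vector in
$\mathbb R^d$. Inequalities between vectors are coordinatewise.

The model is that of \cite{DMS23}. Arm $a\in[K]$ has an unknown cluster
$c(a)\in[C]$, and the smallest cluster has $p_{\min}K$ arms. In period
$t\in[T]$ the algorithm sees contexts $\bm X_t=(\bm x_t(a))_{a\in[K]}$, with
$\bm x_t(a)\in[0,1]^m$, and picks an action $a_t$. Each arm has an outcome
$\bm y_t(a)=(r_t(a),\bm v_t(a))\in[0,1]^{1+d}$, made of a reward and the
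consumption of $d$ resources. Only $\bm y_t(a_t)$ is observed. The no-op action,
denoted by $0$, has outcome zero. Every resource has budget $B\in(0,T]$, and
play ends if some budget is exceeded.

Let $\cF_{t-1}$ be generated by the algorithm's random subset of arms and by all
contexts and outcomes before period $t$.

\begin{assumption}[Linearity]\label{ass:linear}
Each cluster has an unknown matrix
$\bm A_c=(\bm\mu_c,\bm W_c)\in[0,1]^{m\times(1+d)}$ such that
\[
(\bar r_t(a),\bar{\bm v}_t(a)):=\E[\bm y_t(a)\mid\cF_{t-1},\bm X_t]
=\bm A_{c(a)}^\top\bm x_t(a).
\]
\end{assumption}

\begin{assumption}[i.i.d.]\label{ass:iid}
Given $\cF_{t-1}$, the contexts $\bm x_t(a)$ are independent draws from one
unknown distribution $\cD$.
\end{assumption}

The conditioning on the past is explicit in \cite{AD16} and implicit in the
martingale arguments of \cite{DMS23}. Note that the mean outcomes lie in
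$[0,1]^{1+d}$ almost surely.

\begin{definition}[Gap]
Let $\bm H_c:=\E_{\bm x\sim\cD}[\bm x\bm x^\top]\bm A_c$, whose entries lie in
$[0,1]$. The gap $\gamma\in(0,1]$ is the smallest nonzero value of
$\|\bm H_c-\bm H_{c'}\|_{\max}$, or $1$ if there is none.
\end{definition}

The gap is positive because there are finitely many clusters, so it is not an
extra assumption. The algorithm does not know it. The guarantee in \cite{DMS23}
rests on a limit theorem for the clustering, so ``with high probability'' means
with probability tending to one as $T\to\infty$. In such statements $\cD$ and
$\bm A_1,\dots,\bm A_C$ are fixed, while $K$, $B$ and the memberships may vary
with $T$. We also give an explicit bound for finite $T$. For a confidence
parameter $\zeta\in(0,1)$, put
\[
L:=\log\frac{2m(d+1)T}{\zeta}>1,\qquad U:=mL\sqrt{CT}.
\]

\subsection{Benchmark}

\begin{definition}[Optimal Static Policy and Regret]
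A static policy $\pi$ takes action $a\in[K]\cup\{0\}$ with probability
$\pi(a,\bm X_t)$. The policy $\pi^*$ maximizes
\[
T\sum_{a\in[K]}\E[\pi(a,\bm X_t)\,\bar r_t(a)]
\quad\text{subject to}\quad
\sum_{a\in[K]}\E[\pi(a,\bm X_t)\,\bar{\bm v}_t(a)]\le\frac BT\bm 1 .
\]
The maximum is $\OPT$, and $\regret(T)$ is $\OPT$ minus the total reward
collected by the algorithm.
\end{definition}

For $\cS\subseteq[K]$, the part of $\OPT$ that is earned on $\cS$ is denoted by
\[
\OPT_{\cS}:=T\sum_{a\in\cS}\E[\pi^*(a,\bm X_t)\,\bar r_t(a)].
\]

\section{Preliminaries}\label{sec:prelim}

\subsection{Confidence Ellipsoid}

The ordinary ridge regression bounds of \cite{AYPS11} are enough for us.

\begin{lemma}\label{lem:ridge}
For $t\le n\le T$, let $\bm x_t\in[0,1]^m$ and $y_t\in[0,1]$ satisfy
$\E[y_t\mid\bm x_1,y_1,\dots,\bm x_{t-1},y_{t-1},\bm x_t]=\bm\beta^\top\bm x_t$,
where $\bm\beta\in[0,1]^m$. Put $\bm M_t=\bm I+\sum_{i<t}\bm x_i\bm x_i^\top$
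and $\hat{\bm\beta}_t=\bm M_t^{-1}\sum_{i<t}\bm x_iy_i$. Then:
\begin{itemize}
\item[a)] with probability at least $1-e^{-L}$, we have
$\|\hat{\bm\beta}_t-\bm\beta\|_{\bm M_t}\le2\sqrt{mL}$ for all $t$;
\item[b)] $\sum_t\min\{1,\|\bm x_t\|^2_{\bm M_t^{-1}}\}\le2mL$.
\end{itemize}
\end{lemma}

\subsection{Online Learning}

Fix a spending rate $\rho\in[0,1]$ and let $\eta:=1/(2\sqrt T)$. Given vectors
$\bm z_1,\dots,\bm z_n\in[0,1]^d$ with $n\le T$, the prices start at
$\bm\theta_1=\bm 1/d$ and evolve by
\begin{equation}\label{eq:update}
\theta_{t+1,j}=\theta_{t,j}\big(1+\eta(z_{t,j}-\rho)\big),\qquad j\in[d].
\end{equation}
The following deterministic lemma is the core of the proof.

\begin{lemma}\label{lem:prices}
The prices are positive, and:
\begin{itemize}
\item[a)] $\sum_t\bm\theta_t^\top(\bm z_t-\rho\bm 1)\ge-2\sqrt T$;
\item[b)] if $\bm\theta_t^\top\bm z_t\le1$ for all $t$, then
$\sum_t\bm z_t\le\big(\rho T+3\sqrt T\log(2dT)\big)\bm 1$.
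\end{itemize}
\end{lemma}

\subsection{Sampling and Clustering}\label{sec:clustering}

Let $\cS$ be a uniformly random set of $N$ arms, where $1\le N\le K$. It carries
nearly its proportional share of the benchmark.

\begin{lemma}\label{lem:subset}
The policy $\pi^*$ can be chosen so that, with probability at least $1-\zeta$,
\[
\OPT_{\cS}\ge\Big(\frac NK-\sigma\Big)\OPT,
\qquad\text{where }\ \sigma:=\frac{\sqrt{(K-N)\log(1/\zeta)}}{p_{\min}K}.
\]
\end{lemma}

In the first $NT_0\le T$ periods, each arm of $\cS$ is played $T_0$ times in a
predetermined order. Define
\[
\hat{\bm H}_a:=\frac1{T_0}\sum_{t\le NT_0:\ a_t=a}\bm x_t(a)\bm y_t(a)^\top .
\]
Join $a,a'\in\cS$ by an edge if
$\|\hat{\bm H}_a-\hat{\bm H}_{a'}\|_{\max}\le\sqrt{2L/T_0}$, and call the
connected components \emph{groups}. The grouping is \emph{valid} if there are at
most $C$ groups, and any two arms $a,a'$ of the same group satisfy
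$\bm A_{c(a)}^\top\bm x=\bm A_{c(a')}^\top\bm x$ for $\cD$-almost every $\bm x$.

\begin{lemma}\label{lem:cluster}
If $T_0>8L/\gamma^2$, the grouping is valid with probability at least $1-\zeta$.
\end{lemma}

\section{Optimism in the Face of Uncertainty}\label{sec:optimism}

Let $\cT:=\{NT_0+1,\dots,T\}$ be the remaining periods. For a group $g$ and
$t\in\cT$, define
\[
\bm M_{g,t}:=\bm I+\sum_i\bm x_i(a_i)\bm x_i(a_i)^\top,\qquad
(\hat{\bm\mu}_{g,t},\hat{\bm W}_{g,t}):=
\bm M_{g,t}^{-1}\sum_i\bm x_i(a_i)\bm y_i(a_i)^\top,
\]
where the sums run over $i\in\cT$ with $i<t$ and $a_i\in g$. An arm $a\in g$ has
width $w_t(a):=2\sqrt{mL}\,\|\bm x_t(a)\|_{\bm M_{g,t}^{-1}}$ and optimistic
estimates
\begin{equation}\label{eq:optimistic}
\tilde r_t(a):=\clip\big(\hat{\bm\mu}_{g,t}^\top\bm x_t(a)+w_t(a)\big),\qquad
\tilde{\bm v}_t(a):=\clip\big(\hat{\bm W}_{g,t}^\top\bm x_t(a)-w_t(a)\bm 1\big),
\end{equation}
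where $\clip$ truncates each coordinate to $[0,1]$. The means and estimates of
the no-op are zero.

\begin{lemma}\label{lem:optimism}
Condition on $\cF_{NT_0}$ and suppose that the grouping is valid. If each $a_t$
is determined by $\cF_{t-1}$ and $\bm X_t$ and lies in $\cS\cup\{0\}$, then with
probability at least $1-\zeta$:
\begin{itemize}
\item[a)] $\tilde r_t(a)\ge\bar r_t(a)$ and
$\tilde{\bm v}_t(a)\le\bar{\bm v}_t(a)$ for all $t\in\cT$ and $a\in\cS$;
\item[b)] $\sum_{t\in\cT}\big(\tilde r_t(a_t)-r_t(a_t)\big)\le7U$ and
$\sum_{t\in\cT}\big(\bm v_t(a_t)-\tilde{\bm v}_t(a_t)\big)\le7U\bm 1$.
\end{itemize}
\end{lemma}

\section{Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:main} sets aside a margin $\Delta$ for exploration and
estimation errors, and aims to spend the rest of the budget at rate $\rho$:
\[
\Delta:=NT_0+10U,\qquad \rho:=(B-\Delta)/T .
\]

\begin{algorithm}[ht]
\caption{Cluster once, then price (parameters $N$, $T_0$, $\zeta$)}
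\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{if} $\Delta\ge B$ \textbf{then} play the no-op in all periods and
stop
\State Draw a uniformly random set $\cS$ of $N$ arms and play each of them $T_0$
times
\State Form the groups as in Section~\ref{sec:clustering}, and set
$\bm\theta_{NT_0+1}\gets\bm 1/d$
\For{$t\in\cT$, as long as no budget has been exceeded}
\State Compute the estimates \eqref{eq:optimistic}
\State Play $a_t\in\argmax_{a\in\cS\cup\{0\}}
\big(\tilde r_t(a)-\bm\theta_t^\top\tilde{\bm v}_t(a)\big)$, breaking ties by
index
\State Obtain $\bm\theta_{t+1}$ from \eqref{eq:update} with
$\bm z_t:=\tilde{\bm v}_t(a_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $1\le N\le K$ and $T_0>8L/\gamma^2$. With probability at least $1-4\zeta$,
Algorithm~\ref{alg:main} exceeds no budget and
\[
\regret(T)\le\Delta\Big(1+\frac{N\,\OPT}{KB}\Big)
+\OPT\Big(1-\frac NK+\sigma\Big).
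\]
\end{theorem}

The bound of Deng, Mamakos and Song follows by substituting parameters.

\begin{corollary}\label{cor:main}
Let $\delta\in(0,\frac12)$, let $N=\Theta(p_{\min}^{-1}(T^\delta+\log C))$ be at
most $K$, and let $B>N^2$. Take $T_0=\lceil T^{1-2\delta}\rceil$ and
$\zeta=e^{-\sqrt{\log T}}$. Then Algorithm~\ref{alg:main} satisfies
\eqref{eq:target} with high probability. More precisely, it does so with
probability at least $1-4\zeta$ as soon as $\gamma\,T^{1/2-\delta}\ge3L$, and the
constant in \eqref{eq:target} depends only on the constants in the choice of
$N$.
\end{corollary}

Theorem~\ref{thm:main} is somewhat stronger than \eqref{eq:target}. It has $B$
in place of $B'$, it does not need $B>N^2$, and it allows any subset size. The
next claim is not used in its proof. It explains why the algorithm had to
change.

\begin{claim}\label{claim:printed}
For every $\delta\in(0,\frac12)$, there are instances on which the right side of
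\eqref{eq:target} is $O(T^{1-\delta}\sqrt{\log T})$, while Algorithm~1 of
\cite{DMS23} has regret at least $T/10-o(T)$ with high probability.
\end{claim}

\section{Discussion}\label{sec:discussion}

Given a valid grouping, the proof uses only that the matrices $\bm X_t$ are
i.i.d.\ across periods. For $C=1$ and $N=K$ we may skip the first phase, and
obtain regret at most $10mL\sqrt T\,(1+\OPT/B)$ for the problem of \cite{AD16},
with no lower bound on the budget. We may also skip the first phase by making
each sampled arm its own group. Then $N$ replaces $C$ in $U$ and no condition on
$\gamma$ is needed. The resulting margin $10mL\sqrt{NT}$ is still $O(R(T))$ when
$\delta<\frac13$, so clustering is needed for \eqref{eq:target} only when
$\delta\ge\frac13$. Our argument depends on the no-op action, and it does not
cover the more general constraints of \cite{CGLS23}.

\appendix
\section*{Appendix}

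Section~\ref{app:tools} lists the only results that we use without proof.
Sections~\ref{app:prelim}--\ref{app:algorithm} prove the statements of the main
text in order.

\section{Probability Tools}\label{app:tools}

\begin{lemma}[Hoeffding \cite{Hoe63}]\label{lem:hoeffding}
Let $Y,Y_1,\dots,Y_n$ take values in $[0,1]$, and let $\ell>0$.
\begin{itemize}
\item[a)] $\E\,e^{\lambda(Y-\E Y)}\le e^{\lambda^2/8}$ for all real $\lambda$.
\item[b)] If $(Y_i)$ is adapted to a filtration $(\mathcal G_i)$, then each of
the two sums $\pm\sum_i(Y_i-\E[Y_i\mid\mathcal G_{i-1}])$ exceeds
$\sqrt{n\ell/2}$ with probability at most $e^{-\ell}$.
\item[c)] If the $Y_i$ are drawn uniformly without replacement from a finite
list, then $\sum_i(Y_i-\E Y_i)$ exceeds $\sqrt{n\ell/2}$ with probability at
most $e^{-\ell}$.
\end{itemize}
\end{lemma}

\begin{lemma}[Ville's inequality]\label{lem:ville}
The probability that a nonnegative supermartingale started at $1$ ever exceeds
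$e^\ell$ is at most $e^{-\ell}$.
\end{lemma}

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:ridge}}

This is the argument of \cite{AYPS11}, included for completeness. For
$t\le n+1$ we have
$\det\bm M_t\le(\operatorname{tr}\bm M_t/m)^m\le(1+T)^m\le e^{mL}$. Part b)
follows, because
$\det\bm M_{t+1}=(1+\|\bm x_t\|^2_{\bm M_t^{-1}})\det\bm M_t$ and
$\min\{1,u\}\le2\log(1+u)$ for $u\ge0$.

For a), let $\bm q_t=\sum_{i<t}(y_i-\bm\beta^\top\bm x_i)\bm x_i$. By
Lemma~\ref{lem:hoeffding}a), the process
$\exp(2\bm u^\top\bm q_t-\frac12\bm u^\top(\bm M_t-\bm I)\bm u)$ is a
supermartingale for each $\bm u\in\mathbb R^m$. So is its average over a
standard Gaussian $\bm u$, which equals
$(\det\bm M_t)^{-1/2}\exp(2\|\bm q_t\|^2_{\bm M_t^{-1}})$. By
Lemma~\ref{lem:ville}, with probability at least $1-e^{-L}$ we have
$2\|\bm q_t\|^2_{\bm M_t^{-1}}\le L+mL/2\le2mL$ for all $t$. Since
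$\hat{\bm\beta}_t-\bm\beta=\bm M_t^{-1}(\bm q_t-\bm\beta)$, this gives
$\|\hat{\bm\beta}_t-\bm\beta\|_{\bm M_t}\le\sqrt{mL}+\|\bm\beta\|_2\le2\sqrt{mL}$.
\qed

\subsection{Proof of Lemma~\ref{lem:prices}}

Each factor in \eqref{eq:update} is at least $\frac12$, so the prices are
positive. Summing \eqref{eq:update} over $j$ and $t$ gives
\begin{equation}\label{eq:identity}
\bm 1^\top\bm\theta_{n+1}=1+\eta\sum_t\bm\theta_t^\top(\bm z_t-\rho\bm 1).
\end{equation}
The left side is positive, which proves a). Under the hypothesis of b), the
right side is at most $1+\eta T\le2T$. Using $\log(1+u)\ge u-u^2$ for
$|u|\le\frac12$, we get for each $j$
\[
\log(2dT)\ge\log\frac{\theta_{n+1,j}}{\theta_{1,j}}
\ge\eta\sum_t(z_{t,j}-\rho)-\eta^2T .
\]
Since $\eta^2T=\frac14\le\frac12\log(2dT)$, dividing by $\eta$ proves b). \qed

\subsection{Proof of Lemma~\ref{lem:subset}}

Permuting arms within clusters preserves the law of $\bm X_t$, and so maps
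optimal policies to optimal policies. The benchmark program is linear in $\pi$,
so we may replace $\pi^*$ by its average over these permutations. The
nonnegative numbers $\OPT_{\{a\}}$ are then constant on each cluster and sum to
$\OPT$. Hence each is at most $\OPT/(p_{\min}K)$. After rescaling,
Lemma~\ref{lem:hoeffding}c) applied to the $K-N$ arms outside $\cS$ shows that
$\OPT-\OPT_{\cS}\le(1-N/K+\sigma)\OPT$ with probability at least $1-\zeta$. \qed

\subsection{Proof of Lemma~\ref{lem:cluster}}

Given $\cS$, the periods in which arm $a$ is played in the first phase are
fixed. The matrix $\bm x_t(a)\bm y_t(a)^\top$ has entries in $[0,1]$, and its
mean given $\cF_{t-1}$ is $\bm H_{c(a)}$. Let
$\epsilon=\sqrt{L/(2T_0)}<\gamma/4$. By Lemma~\ref{lem:hoeffding}b), we have
$\|\hat{\bm H}_a-\bm H_{c(a)}\|_{\max}\le\epsilon$ for all $a\in\cS$, except
with probability $2Nm(d+1)e^{-L}\le\zeta$. The edge threshold is $2\epsilon$, so
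$a$ and $a'$ are then joined exactly when $\bm H_{c(a)}=\bm H_{c(a')}$. Thus
there are at most $C$ groups. If $a$ and $a'$ share a group, each column
$\bm b$ of $\bm A_{c(a)}-\bm A_{c(a')}$ satisfies
$\E[\bm x\bm x^\top]\bm b=\bm 0$, and hence $\E[(\bm b^\top\bm x)^2]=0$. \qed

\section{Proofs for Section~\ref{sec:optimism}}\label{app:optimism}

\subsection{Proof of Lemma~\ref{lem:optimism}}

By validity, the arms of a group almost surely follow one linear model. Apply
Lemma~\ref{lem:ridge} to each group and each outcome coordinate, using the pair
$(\bm 0,0)$ in the periods when the group is not played. There are at most
$N\le T$ groups, so the total failure probability is at most
$T(d+1)e^{-L}\le\zeta/2$. Otherwise, by Cauchy--Schwarz, every ridge prediction
for arm $a$ is within $w_t(a)$ of the corresponding mean. The means lie in
$[0,1]$, so a) follows.

Moreover, each coordinate of \eqref{eq:optimistic} is within $\min\{1,2w_t(a)\}$
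of its mean. Cauchy--Schwarz and Lemma~\ref{lem:ridge}b), summed over at most
$C$ groups, give
\[
\sum_{t\in\cT:\ a_t\ne0}\min\{1,2w_t(a_t)\}
\le4\sqrt{mL}\,\sqrt{T\cdot2CmL}\le6U .
\]
By Lemma~\ref{lem:hoeffding}b), replacing means by realized outcomes adds at
most $\sqrt{TL/2}\le U$ to each of the $d+1$ sums, except with probability
$(d+1)e^{-L}\le\zeta/2$. This proves b). \qed

\section{Proofs for Section~\ref{sec:algorithm}}\label{app:algorithm}

\subsection{Proof of Theorem~\ref{thm:main}}

If $\Delta\ge B$, the regret is $\OPT$ and the claimed bound is at least $\OPT$.
So let $\Delta<B$, and put $\kappa:=1-\Delta/B\in(0,1)$, so that
$\rho=\kappa B/T$. We analyze the run that continues to period $T$ regardless of
the budgets. It coincides with the actual run whenever it exceeds no budget.

For $t\in\cT$, consider the best true score at the current prices,
\[
s_t:=\max_{a\in\cS\cup\{0\}}
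\big(\bar r_t(a)-\bm\theta_t^\top\bar{\bm v}_t(a)\big).
\]
Because of the no-op, $s_t\in[0,1]$ however large the prices are. The maximum is
at least the average that gives weight $\kappa\pi^*(a,\bm X_t)$ to each
$a\in\cS$ and the remaining weight to the no-op. Both $\cS$ and $\bm\theta_t$
are $\cF_{t-1}$-measurable. Consumption is nonnegative, so $\pi^*$ consumes at
most $(B/T)\bm 1$ in expectation on $\cS$. Therefore
\[
\E[s_t\mid\cF_{t-1}]\ge\frac{\kappa\,\OPT_{\cS}}T-\rho\,\bm\theta_t^\top\bm 1 .
\]
Since $\OPT_{\cS}\le T$ and $|\cT|=T-NT_0$, Lemma~\ref{lem:hoeffding}b) gives,
except with probability $e^{-L}\le\zeta$,
\begin{equation}\label{eq:scores}
\sum_{t\in\cT}s_t\ge\kappa\,\OPT_{\cS}-NT_0-U
-\rho\sum_{t\in\cT}\bm\theta_t^\top\bm 1 .
\end{equation}
With probability at least $1-4\zeta$, inequality \eqref{eq:scores} and the
conclusions of Lemmas~\ref{lem:subset}, \ref{lem:cluster}
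and~\ref{lem:optimism} all hold. Assume that they do. The choice of $a_t$ and
Lemma~\ref{lem:optimism}a) give
\begin{equation}\label{eq:choice}
\tilde r_t(a_t)-\bm\theta_t^\top\bm z_t\ge s_t\ge0 .
\end{equation}

\paragraph{Consumption.}
By \eqref{eq:choice}, $\bm\theta_t^\top\bm z_t\le1$. By
Lemmas~\ref{lem:prices}b) and~\ref{lem:optimism}b), the total use of each
resource is at most $NT_0+(\rho T+3U)+7U=B$. So no budget is exceeded.

\paragraph{Reward.}
Sum \eqref{eq:choice} over $\cT$, then use \eqref{eq:scores} and
Lemma~\ref{lem:prices}a):
\[
\sum_{t\in\cT}\tilde r_t(a_t)
\ge\kappa\,\OPT_{\cS}-NT_0-U+\sum_{t\in\cT}\bm\theta_t^\top(\bm z_t-\rho\bm 1)
\ge\kappa\,\OPT_{\cS}-NT_0-3U .
\]
By Lemmas~\ref{lem:optimism}b) and~\ref{lem:subset}, the collected reward is
therefore at least
\[
\kappa\,\OPT_{\cS}-\Delta
\ge\Big(1-\frac\Delta B\Big)\frac NK\OPT-\sigma\,\OPT-\Delta .
\]
Subtracting this from $\OPT$ gives the theorem. \qed

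\subsection{Proof of Corollary~\ref{cor:main}}

For a fixed model $L=O(\log T)$, so $\gamma\,T^{1/2-\delta}\ge3L$ holds for all
large $T$. This condition implies $T_0>8L/\gamma^2$ and $L\le T^{1/2-\delta}$.
Thus Theorem~\ref{thm:main} applies, with
\[
\Delta=O\big(Cp_{\min}^{-1}T^{1-\delta}+m\sqrt C\,T^{1-\delta}\big)=O(R(T)).
\]
Using $\sqrt{uv}\le u+v$, $\OPT\le T$ and
$p_{\min}K\ge p_{\min}N=\Omega(T^\delta)$, we also have
\[
\sigma\,\OPT\le\frac{K-N}K\OPT+\frac{T\sqrt{\log T}}{p_{\min}^2K}
=\OPT\Big(1-\frac NK\Big)+O(R(T)).
\]
Since $B\ge B'>0$, this proves \eqref{eq:target}. \qed

\subsection{Proof of Claim~\ref{claim:printed}}

Algorithm~1 of \cite{DMS23} first plays each sampled arm $N$ times and clusters
with the classifier-Lasso. It computes an estimate $\widehat{\OPT}$ from an
empirical benchmark program with ridge estimates as parameters. It then
maximizes optimistic reward minus cost at the prices $Z\bm\theta_t$, where
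$\|\bm\theta_t\|_1\le1$ and $Z=N\widehat{\OPT}/(2KB')$. We show that these
prices can be too low.

Take $C=d=1$, $m=2$, $K=N=\Theta(T^\delta)$, $B=T/2$ and no noise. Contexts are
uniform on the unit vectors $\bm e_1,\bm e_2$. Context $\bm e_1$ has reward $1$
and consumption $1$, and $\bm e_2$ has reward $\frac35$ and consumption
$\frac12$. Playing only $\bm e_2$ shows that $\OPT\ge\frac35T(1-2^{-K})$. The
right side of \eqref{eq:target} is $O(T^{1-\delta}\sqrt{\log T})$.

With high probability both contexts are available in every period, and each arm
is explored on both. The classifier-Lasso objective then vanishes only at the
true parameters, so all arms are placed in the single cluster. After $n_i$ plays
of $\bm e_i$, both ridge estimates for $\bm e_i$ equal the true values times
$n_i/(1+n_i)$. Estimated reward is thus at most $\frac65$ times estimated
consumption. Hence $\widehat{\OPT}\le\frac65B$, and $Z\le\frac7{10}$ for large
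$T$.

The ellipsoids of \cite{DMS23} have radius at least $\sqrt2$, so here they
contain the true parameters. Their radius is at most some $\varrho=o(\sqrt T)$.
The optimistic score of $\bm e_1$ is therefore at least $1-Z\theta_t$, and that
of $\bm e_2$ is at most $\frac35-\frac12Z\theta_t+4\varrho/\sqrt{1+n_2}$. Since
$\frac25-\frac12Z\theta_t\ge\frac1{20}$, after the exploration $\bm e_2$ is
chosen only while $n_2\le(80\varrho)^2=o(T)$. The budget allows at most $T/2+1$
plays of $\bm e_1$. The total reward is at most $T/2+o(T)$, which proves the
claim. \qed

\medskip
Correcting $Z$ would not be enough when $\delta>\frac13$. Take $C=m=d=1$, $K=N$,
$B=T/2$, contexts uniform on $\{0,1\}$, reward equal to the context, and no
consumption. Then $\OPT=T-o(1)$, and with high probability the $N^2$ exploration
periods alone lose $\Theta(T^{2\delta})$, which exceeds \eqref{eq:target}. This
is why Corollary~\ref{cor:main} plays each arm $\lceil T^{1-2\delta}\rceil$
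times.

\end{document}
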